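\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{{\cal G}_\kappa}
\newcommand{\K}{{\cal K}}
\newcommand{\h}{\widehat}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sech}{\operatorname{sech}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Linear Empirical Bayes Estimation of a Normal Mean:\\ the Limits of All Bases of Moderate Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear empirical Bayes method expands the Bayes rule in a basis and obtains the coefficients from one linear system. We study how accurate it can be made for normal errors. The basis and the quadratic penalty are nonrandom but otherwise arbitrary, provided that the system is nonsingular with probability tending to one and that its variance index is at most $n^{1/4}$. For priors with tails $\exp(-|\theta/\sigma|^\kappa)$, $2\le\kappa\le\infty$, the best worst-case excess prior risk is of exact order
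$n^{-1}(\log n)^{7/2+3/(2\kappa-2)}$.
The exponent of the logarithm is $7/2$ for bounded priors and $5$ for sub-Gaussian priors. Under a uniform version of the bound on the variance index, the worst-case squared error at a single point is at least of order $n^{-1}(\log n)^2$, even if the basis is designed for that point. The classical ratio estimator achieves $n^{-1}(\log n)^{3/2}$. Hence, within these classes, no basis makes direct estimation of the Bayes rule at a point as accurate as separate estimation of its numerator and denominator.
\end{abstract}

\section{Introduction}

Empirical Bayes (EB) methods use past repetitions of an experiment to imitate a Bayes rule whose prior is unknown. We work with the normal model. Let $\theta_1,\theta_2,\dots$ be drawn independently from an unknown prior $G$, and let $X_i=\theta_i+Z_i$, where the errors $Z_i$ are independent of each other and of the $\theta_i$ and have the standard normal density $q$. Given $X_1,\dots,X_n$ and $X_{n+1}=y$, one wishes to estimate $\theta_{n+1}$. With $p_G=q*G$, the Bayes rule under squared loss is
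\begin{equation}\label{bayes}
t_G(y)=y+s_G(y),\qquad s_G=p_G'/p_G .
\end{equation}

One can estimate $p_G$ and $p_G'$ separately and divide (see, e.g., Zhang (1997)), or estimate $G$ by maximum likelihood (Jiang and Zhang (2009)). A third approach avoids both the division and the likelihood. Robbins (1983) fitted a linear function to $t_G$ by minimizing an estimate of the prior risk. Pensky and Ni (2000) used polynomials instead, and Pensky and Alotaibi (2005) used scaling functions. In the normal model the criterion is that of Cox (1985) and Hyv\"arinen (2005), now called score matching.

Benhaddou and Pensky (2012) made the wavelet estimator adaptive. For normal errors, their squared error at a point is $O(n^{-2r/(2r+3)}\log n)$, where $r$ is a smoothness index. They observed that $r$ is limited here only by the wavelet, and that other bases could be used. Their lower bound does not say where such improvements end. It requires a compactly supported function to be a signed normal mixture, which analyticity rules out. This leaves the question of what the method achieves with the best basis.

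The benchmarks are nearly parametric. At a fixed point, the ratio estimator has squared error $O(n^{-1}(\log n)^{3/2})$; see Ignatiadis and Wager (2022, Appendix E) and Remark~\ref{rem:ratio}. For the excess prior risk, Polyanskiy and Wu (2021) proved the minimax lower bounds $n^{-1}(\log n/\log\log n)^2$ for bounded priors and $n^{-1}(\log n)^2$ for sub-Gaussian priors. The upper bound $n^{-1}(\log n)^5$ of Jiang and Zhang (2009) was improved by Chen and Wu (2026). For bounded priors, their inequality and the Hellinger rate of Ghosal and van der Vaart (2001) give a likelihood-based rule whose loss is of order at most $n^{-1}(\log n)^3$. Minimax rates under general tail conditions are the subject of the preprint arXiv:2612.20249. Ghosh, Ignatiadis, Koehler and Lee (2025) obtained nearly parametric rates by score matching over the nonlinear set of Bayes rules.

Lower bounds for particular methods are less developed. Shen and Wu (2022) proved that Robbins' ratio estimator is suboptimal in the Poisson model with heavy-tailed priors. Miyatake (2026) gave a local minimax bound for the projection of a score onto polynomials of a fixed degree. We know of no earlier bound that holds across bases and exceeds the minimax rate.

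We prove two such bounds, for nonrandom bases and penalties subject to the complexity conditions of Section~\ref{sec:alg}. The first concerns the prior risk and is attained by a trigonometric basis. The exact rate is $n^{-1}(\log n)^{7/2}$ for bounded priors and $n^{-1}(\log n)^5$ for sub-Gaussian priors. The second concerns the posterior risk at one point, the criterion of Benhaddou and Pensky (2012). It is of order $n^{-1}(\log n)^2$, so none of these bases matches the ratio estimator.

Section~\ref{sec:alg} defines the estimators. Section~\ref{sec:upper} gives the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} checks the assumptions for familiar bases, and Section~\ref{sec:disc} describes what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Linear EB estimation algorithms}\label{sec:alg}

Fix $\sigma>0$ and $2\le\kappa\le\infty$. For finite $\kappa$, let
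$$
\G=\Big\{G:\ \int\exp(|\theta/\sigma|^\kappa)\,dG(\theta)\le2\Big\},
$$
and let ${\cal G}_\infty$ consist of all priors on $[-\sigma,\sigma]$. Denote the norm of $L^2(p_G)$ by $\|\cdot\|_G$.

A {\it linear scheme} consists, for each $n$, of a nonrandom vector of functions $\varphi=(\varphi_1,\dots,\varphi_M)^T$ and a nonrandom symmetric nonnegative definite $M\times M$ matrix $\Lambda$. The $\varphi_k$ are linearly independent and locally absolutely continuous, and $\varphi_k,\varphi_k'\in L^2(p_G)$ for all $G\in\G$. The estimator is
\begin{equation}\label{est}
\h t(x)=x+\h f(x),\qquad \h f(x)=\varphi(x)^T(\h B+\Lambda)^{-1}\h c,
\end{equation}
$$
\h B=\frac1n\sum_{i=1}^n\varphi(X_i)\varphi(X_i)^T,\qquad \h c=-\frac1n\sum_{i=1}^n\varphi'(X_i).
$$
If $\h B+\Lambda$ is singular, $\h f$ may be defined in any way. Scaling functions and $\Lambda=\delta I$ give the estimator of Benhaddou and Pensky (2012) at a fixed resolution level, in its form for location families.

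Let $V$ be the span of the $\varphi_k$. We regard $\Lambda$ as a bilinear form on $V$ and write $\Lambda(v)=\Lambda(v,v)$. With $B=\EE_G\h B$, define
$$
\Gamma_G(x)=\varphi(x)^T(B+\Lambda)^{-1}\varphi(x)+\varphi'(x)^T(B+\Lambda)^{-1}\varphi'(x),
\qquad \gamma_G^2=\int\Gamma_G\,p_G .
$$
We call $\gamma_G^2$ the {\it variance index}. It is a coordinate-free analogue of the quantity $1+\gamma_m^2$ of Benhaddou and Pensky (2012). We use one of the following conditions, for all large $n$.

\medskip\noindent
{\bf Assumption A1:} $\gamma_G^2\le n^{1/4}$ for all $G\in\G$, and the probability that $\h B+\Lambda$ is singular tends to zero uniformly on $\G$.

\medskip\noindent
{\bf Assumption A2:} $\Gamma_G(x)\le n^{1/4}$ for almost all $x$ and all $G\in\G$.

\medskip\noindent
The usual bound for the variance of (\ref{est}) is of order $\gamma_G^2/n$. Assumption A1 allows it to be as large as $n^{-3/4}$, far above the rates at issue.

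\section{Estimation error and convergence rates}\label{sec:upper}

\subsection{The two risks}

The excess posterior risk at $y$ and the excess prior risk are
$$
R_n(y,G)=\EE_G(\h t(y)-t_G(y))^2,\qquad R_n(G)=\EE_G\|\h t-t_G\|_G^2 .
$$
With the convention $1/\infty=0$, put
\begin{equation}\label{rates}
L=\log n,\qquad \Omega_n=L^{1+\frac1{2\kappa-2}},\qquad
\Delta_n=\frac{\sqrt L\,\Omega_n^3}{n}=\frac{(\log n)^{\frac72+\frac3{2\kappa-2}}}{n}.
\end{equation}

\subsection{The systematic and the random error components}

Let $T=C_1\sqrt L$ and $W=C_2\Omega_n$. The constants $C_1,C_2\ge2$ depend only on $\kappa$ and $\sigma$, and are chosen sufficiently large in this order. In the {\it trigonometric scheme}, $V$ consists of the real trigonometric polynomials with period $6T$ and angular frequencies at most $W$. The $\varphi_k$ are orthonormal in $L^2[-3T,3T]$, and $\Lambda=\delta I$ with $\delta=64WL/n$. The next two lemmas control its bias and its variance.

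\begin{lemma}\label{lem:bias}
For the trigonometric scheme, all large $n$ and every $G\in\G$, there is $f_0\in V$ with $\|f_0\|_\infty\le C\sqrt L$ and $\|f_0-s_G\|_G^2+\Lambda(f_0)\le C\Delta_n$.
\end{lemma}

\begin{lemma}\label{lem:var}
For the trigonometric scheme, all large $n$ and every $G\in\G$, one has $\gamma_G^2\le Cn\Delta_n$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let $2\le\kappa\le\infty$. The trigonometric scheme satisfies Assumption A1, and
$$
\sup_{G\in\G}R_n(G)=O(\Delta_n).
$$
\end{theorem}

\section{Lower bounds for linear schemes}\label{sec:lower}

\subsection{The prior risk}

Under Assumption A1, no other basis or penalty improves on Theorem~\ref{th:upper}.

\begin{theorem}\label{th:prior}
Let $2\le\kappa\le\infty$. There is $c_0=c_0(\kappa,\sigma)>0$ such that every linear scheme satisfying Assumption A1 obeys, for all large $n$,
$$
\sup_{G\in\G}\PP_G\big(\|\h t-t_G\|_G^2\ge c_0\Delta_n\big)\ge1/10 .
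$$
In particular, $\sup_{G\in\G}R_n(G)\ge c_0\Delta_n/10$.
\end{theorem}

The bound holds in probability, so it is not caused by rare samples with a nearly singular matrix. Its source is that a linear space which approximates many Bayes rules also approximates their linear combinations. This is the idea behind the convex hull bounds for linear estimators (Donoho, Liu and MacGibbon (1990)). Those bounds do not apply directly, because (\ref{est}) is nonlinear in the empirical distribution and the underlying projection depends on $G$. The next lemma shows that combinations of Bayes rules with moderate coefficients can oscillate rapidly.

\begin{lemma}\label{lem:width}
For all large $n$, there are two-point priors $G_1,\dots,G_J\in\G$ with $G_k(\{0\})\ge1/2$, and at least $c\sqrt L\,\Omega_n$ functions, orthonormal in $L^2(q)$, such that each of these functions $\chi$ satisfies
\begin{enumerate}
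\item[(i)] $\chi=\sum_ka_kt_{G_k}$ with $\sum_k|a_k|\le n^{1/20}$;
\item[(ii)] $\max(\|\chi\|_\infty,\|\chi'\|_\infty,\|\chi''\|_\infty)\le n^{1/20}$;
\item[(iii)] $\|\chi'\|_{L^2(q)}\ge c\,\Omega_n$ and $\|x\chi\|_{L^2(q)}^2\le L+1$.
\end{enumerate}
\end{lemma}

We shall show that, when the prior is concentrated at zero, each of these directions contributes a squared error of order at least $\Omega_n^2/n$.

\subsection{The posterior risk}

Now fix $y$. The scheme may depend on $y$, and $\h t$ need not be accurate anywhere else.

\begin{theorem}\label{th:post}
Let $2\le\kappa\le\infty$. There is $c_0=c_0(y,\sigma)>0$ such that every linear scheme satisfying Assumption A2 obeys, for all large $n$,
$$
\sup_{G\in\G}\PP_G\Big((\h t(y)-t_G(y))^2\ge c_0\frac{(\log n)^2}n\Big)\ge1/10 .
$$
In particular, $\sup_{G\in\G}R_n(y,G)\ge c_0(\log n)^2/(10n)$. Both suprema may be restricted to the set ${\cal G}_*$ of priors on $\{-\sigma/2,0,\sigma/2\}$.
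\end{theorem}

\begin{remark}\label{rem:ratio}{\rm
Let $\h p$ be the density estimator with kernel $\sin(\sqrt{2L}\,x)/(\pi x)$. The characteristic function of $p_G$ is bounded by $e^{-\omega^2/2}$, so $\h p(y)$ and $\h p\,'(y)$ have biases $O(1/n)$. Their variances are $O(L^{3/2}/n)$. Since $p_{\min}=\inf_{\G}p_G(y)>0$, the estimator $y+\h p\,'(y)/\max(\h p(y),p_{\min})$ has risk $O(L^{3/2}/n)$ uniformly on $\G$. Every scheme in Theorem~\ref{th:post} is therefore slower by a factor of order at least $\sqrt{\log n}$.}
\end{remark}

The argument for Theorem~\ref{th:prior} is not available here, since $V$ need not approximate any Bayes rule. Let $f_G\in V$ solve the population version of the linear system,
\begin{equation}\label{pop}
\int f_Gv\,p_G+\Lambda(f_G,v)=\int v\,p_G',\qquad v\in V.
\end{equation}
The bias $f_G(y)-s_G(y)$ is a rational function of the prior weights. We continue it to complex weights for which $p_G$ has a zero at distance of order $1/L$ from $y$. This gives the following statement, which needs neither A1 nor A2.

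\begin{lemma}\label{lem:point}
There is $G_*\in{\cal G}_*$, depending only on $y$ and $\sigma$, with the following property. If $n$ is large and $|f_G(y)-s_G(y)|\le n^{-1/5}$ for all $G\in{\cal G}_*$, then
$$
\K:=\sup\{v(y)^2:\ v\in V,\ \|v\|_{G_*}^2+\Lambda(v)\le1\}\ge cL^{2/3}.
$$
\end{lemma}

\section{Examples}\label{sec:ex}

\begin{example}{\bf Polynomials.} {\rm
Let $V$ consist of the polynomials of degree at most $N$. The Hermite expansion gives $\int v'^2q(\cdot-\theta)\le N\int v^2q(\cdot-\theta)$ for every $\theta$. Hence $\gamma_G^2\le(N+1)^2$ for every prior and every penalty, and A1 holds if $N+1\le n^{1/8}$.}
\end{example}

\begin{example}{\bf Scaling functions.} {\rm
Take $M$ orthonormal translates, at level $m\ge0$, of a compactly supported $C^1$ scaling function. Let $\Lambda=\delta I$ with $\delta\ge1/n$. As in the proof of Lemma~\ref{lem:var}, $|(\log(p_G+\delta))'|\le2\sqrt L$, so $p_G+\delta$ varies by a factor $n^{o(1)}$ on the support of each translate. Each squared coefficient of $v\in V$ is at most the integral of $v^2$ over the corresponding support. Thus $\gamma_G^2\le n^{o(1)}4^mM$, and A1 holds if $2^m=O(n^{1/13})$ and $M\le2^mn^{o(1)}$.

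For the local system of Benhaddou and Pensky (2012), $M$ is bounded and $p_G$ is bounded below on the supports. Then $\Gamma_G\le C2^{3m}$, so A2 holds in the same range of $m$. This range includes their level $2^m\asymp n^{1/(2r+3)}$ for every $r\ge5$.}
\end{example}

\begin{example}{\bf Bases on a growing interval.} {\rm
On $|x-y|\le\sqrt L/2$ one has $p_G\ge n^{-1/8-o(1)}$ uniformly on $\G$. Hence A2 holds, with any penalty, for every orthonormal system of absolutely continuous functions that vanish outside this interval and satisfy $\sum_k(\varphi_k^2+\varphi_k'^2)\le n^{1/10}$.}
\end{example}

\section{Discussion}\label{sec:disc}

For normal errors, a suitable basis brings the linear EB method within a power of $\log n$ of the parametric rate. Theorems~\ref{th:upper} and~\ref{th:prior} identify that power for the prior risk under Assumption A1. The loss relative to other methods has a simple cause. The numerator and the denominator in (\ref{bayes}) are entire, and frequencies of order $\sqrt{\log n}$ describe them accurately. Their ratio has poles that move with the prior, so a fixed linear space must resolve frequencies of order $\Omega_n\ge\log n$.

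Several questions are not settled here. We do not know whether the exponent $2$ in Theorem~\ref{th:post} is sharp. The threshold $n^{1/4}$ has not been optimized, and we do not know whether the bounds on the expected loss hold without it. Finally, the lower bounds do not cover a basis or penalty selected from the data, by Lepski's method or otherwise.

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large. Positive constants $c,C$ depend only on $\kappa$ and $\sigma$, or on $y$ and $\sigma$ in Lemma~\ref{lem:point} and Theorem~\ref{th:post}. When the prior is fixed we omit the index $G$ and write
$$
Pv=\int vp,\quad P_nv=\frac1n\sum_iv(X_i),\quad \langle u,v\rangle=P(uv),\quad \|v\|_\Lambda^2=\|v\|^2+\Lambda(v).
$$
All $O_P$ bounds come from Markov's inequality and are uniform over the priors and test functions involved.

Since $s(X_1)=-\EE(Z_1|X_1)$, we have $\|s\|\le1$ and $Ps^4\le3$. Also $s'(x)={\rm Var}(\theta|X=x)-1\ge-1$. Put $Sv=v'+sv$. If $v,v'\in L^2(p)$, then
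\begin{equation}\label{stein}
P(Sv)=0,\qquad \|sv\|\le2\|v'\|+\|v\|.
\end{equation}
The equality holds because $vp$ and $(vp)'$ are integrable. For compactly supported $v$, the inequality follows from
$\|sv\|^2=-P(2svv'+s'v^2)\le2\|sv\|\|v'\|+\|v\|^2$.
A cutoff and Fatou's lemma give the general case.

When $\h B+\Lambda$ is nonsingular,
\begin{equation}\label{normal}
P_n(\h fv+v')+\Lambda(\h f,v)=0,\qquad v\in V.
\end{equation}
Let $e_1,\dots,e_M$ be orthonormal for $\|\cdot\|_\Lambda$, so that $\Gamma=\sum_j(e_j^2+e_j'^2)$. For any linear map $A:V\to L^2(p)$,
\begin{equation}\label{sup}
\EE\sup_{\|v\|_\Lambda\le1}[(P_n-P)Av]^2=\sum_j\EE[(P_n-P)Ae_j]^2\le\frac1n\sum_j\|Ae_j\|^2 .
\end{equation}

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bias}.}
Choose $C_1$ so that $\PP_G(|X_1|>T)\le n^{-4}$ on $\G$, which is possible since $\kappa\ge2$. Let $\Pi_x$ be the posterior given $X=x$, and let $m(x)=\int|\theta|\,d\Pi_x$. For finite $\kappa$, Jensen's inequality gives
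$$
(m(x)/\sigma)^\kappa\le\int|\theta/\sigma|^\kappa d\Pi_x\le\log2+\int\log\frac{d\Pi_x}{dG}\,d\Pi_x\le|x|m(x)+C(1+|x|).
$$
Thus $m(x)\le C\Omega_n/L$ for $|x|\le3T$. This is also true for $\kappa=\infty$. Now
$$
t(x+i\eta)=\frac{\int\theta e^{i\eta\theta}d\Pi_x}{\int e^{i\eta\theta}d\Pi_x},\qquad
\Big|\int e^{i\eta\theta}d\Pi_x-1\Big|\le|\eta|m(x).
$$
Hence $s$ is analytic and bounded by $C\sqrt L$ on the rectangle $|x|\le3T$, $|\eta|\le\eta_0$, where $\eta_0=cL/\Omega_n\le1$.

The entire function $H(z)=\int_{-2T}^{2T}q(z-u)\,du$ is bounded by $2$ on the rectangle and by $2e^{-T^2/2}\le2n^{-2}$ on its vertical sides. On $[-T,T]$ one has $|1-H|\le n^{-2}$. Moving the contour to a horizontal side gives
$$
\Big|\int_{-3T}^{3T}s(x)H(x)e^{-i\omega x}dx\Big|\le CLe^{-\eta_0|\omega|}+\frac{C\sqrt L}{n^2|\omega|}.
$$
For large $C_2$, the partial Fourier sum $f_0\in V$ of $sH$ therefore satisfies $\|f_0-sH\|_{L^2[-3T,3T]}\le1/n$.

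By Bernstein's inequality $\|f_0'\|_\infty\le W\|f_0\|_\infty$, we have $|f_0|\ge\|f_0\|_\infty/2$ on an interval of length $1/W$. Comparison with $sH$ yields $\|f_0\|_\infty\le C\sqrt L$. Consequently,
$$
\Lambda(f_0)\le C\delta L^{3/2}\le C\Omega_nL^{5/2}/n\le C\Delta_n .
$$
The interval $[-T,T]$ contributes $O(n^{-2})$ to $\|f_0-s\|^2$. By the Cauchy--Schwarz inequality and $Ps^4\le3$, its complement contributes $O(Ln^{-2})$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:var}.}
Let $w(x)=\delta+\sum_{k\in\mathbb Z}p(x+6Tk)$. Then $1/n\le w\le C$ and $\|v\|_\Lambda^2=\int_{-3T}^{3T}v^2w$. Splitting $|q'(z)|=|z|q(z)$ at $|z|=2\sqrt L$ gives
$$
|w'|\le2\sqrt L\,(w-\delta)+C\sqrt L\,n^{-2}\le2\sqrt L\,w .
$$
Thus translation by $u$ has norm at most $e^{\sqrt L|u|}$ on $(V,\|\cdot\|_\Lambda)$.

Fix a real Schwartz function $k_0$ whose Fourier transform $\widetilde k_0(\omega)=\int k_0(u)e^{-i\omega u}du$ equals $i\omega$ on $[-2,2]$. Put $k(u)=W^2k_0(Wu)e^{-Lu^2/2}$. Then
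$$
\int|k(u)|e^{\sqrt L|u|}du\le CW,\qquad \widetilde k(\omega)=W\,\EE\,\widetilde k_0\big((\omega+\sqrt LZ_1)/W\big).
$$
Since $W\ge2L$, the normal tail bound gives $|\widetilde k(\omega)-i\omega|\le CWn^{-2}$ for $|\omega|\le W$. By Minkowski's inequality and Parseval's identity, every $v\in V$ satisfies
$$
\|v'\|_\Lambda\le\|k*v\|_\Lambda+CWn^{-2}\|v\|_{L^2[-3T,3T]}\le CW\|v\|_\Lambda .
$$
Hence $\gamma^2\le CMW^2\le CTW^3\le Cn\Delta_n$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:upper}.}
Assumption A1 follows from Lemma~\ref{lem:var} and $\delta>0$. We control the random matrix as in Cohen, Davenport and Leviatan (2013), using the following bound of Tropp (2012). Suppose that independent nonnegative definite $M\times M$ matrices have norms at most $R$ and that their sum has mean $I$. Then the least eigenvalue of the sum is below $1/2$ with probability at most $Me^{-1/(8R)}$.

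Apply this to the matrices $n^{-1}(\varphi(X_i)\varphi(X_i)^T+\delta I)$, multiplied on both sides by $(B+\delta I)^{-1/2}$. Since $|\varphi(x)|^2=M/(6T)\le W$, we may take $R=1/(32L)$. With probability at least $1-Mn^{-4}$, we obtain $P_nv^2+\Lambda(v)\ge\|v\|_\Lambda^2/2$ for all $v\in V$. The exceptional event contributes $o(1/n)$ to the risk, because always $\|\h f\|_\infty\le W^2/\delta\le nW$.

Off this event, take $v=\h f-f_0$ with $f_0$ from Lemma~\ref{lem:bias}. By (\ref{stein}) and (\ref{normal}),
$$
\tfrac12\|v\|_\Lambda^2\le-(P_n-P)(f_0v+v')-\langle f_0-s,v\rangle-\Lambda(f_0,v).
$$
Divide by $\|v\|_\Lambda$, square, and use (\ref{sup}) and Lemmas~\ref{lem:bias} and~\ref{lem:var}. This gives
$R_n(G)\le C(ML+\gamma^2)/n+C\Delta_n\le C\Delta_n$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:width}.}
Let $\lambda=1/400$ and $\ell=\lambda\sqrt L$. For finite $\kappa$, let $D=c\,\Omega_n/L$, with $c$ so small that $D/2+D^{\kappa-1}/\sigma^\kappa\le\ell$. For $\kappa=\infty$, let $D=\sigma$. In both cases $D\le2\ell$. Put
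$$
h=(\lambda DL)^{-1},\qquad J=\lfloor\ell/h\rfloor\asymp\sqrt L\,\Omega_n,\qquad b_k=\ell+kh\in[\ell,2\ell].
$$
Let $G_k$ have mass $\pi_k$ at $D$ and $1-\pi_k$ at zero, where $\pi_k/(1-\pi_k)=\exp(D^2/2-Db_k)$. Then $\pi_k\le1/2$, and $\pi_k\le\exp(-(D/\sigma)^\kappa)$ for finite $\kappa$. Thus $G_k\in\G$, and
$$
t_{G_k}(x)=\frac D{1+e^{-D(x-b_k)}}=\frac D2\,e^{D(x-b_k)/2}\sech\frac{D(x-b_k)}2 .
$$

The matrix $(t_{G_k}(b_j))_{j,k}$ is $D/2$ times a diagonal conjugate of the Toeplitz matrix $(\sech(\beta(j-k)))_{j,k}$, where $\beta=1/(2\lambda L)$. The diagonal matrix has condition number at most $e^{D\ell/2}\le n^{\lambda^2}$. By Poisson summation, for $|\omega|\le\pi$,
$$
\sum_{j\in\mathbb Z}\sech(\beta j)e^{-ij\omega}=\frac\pi\beta\sum_{l\in\mathbb Z}\sech\frac{\pi(\omega+2\pi l)}{2\beta}\ge n^{-\pi^2\lambda}.
$$
This bounds the least eigenvalue of the Toeplitz matrix from below. Write $|a|_1=\sum_k|a_k|$. Since $J$ grows like a power of $L$, every $\chi=\sum_ka_kt_{G_k}$ satisfies
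$$
\max_j|\chi(b_j)|\ge\frac D{2J}\,n^{-\pi^2\lambda-\lambda^2}|a|_1\ge n^{-11\lambda}|a|_1 .
$$
Also $\|\chi^{(i)}\|_\infty\le D^{i+1}|a|_1$ for $i=0,1,2$. Hence $|\chi|\ge n^{-11\lambda}|a|_1/2$ on an interval of length $n^{-12\lambda}$ around some $b_j$. On this interval $q\ge n^{-3\lambda}$, so
$$
\|\chi\|_{L^2(q)}\ge n^{-19\lambda}|a|_1 .
$$
The $t_{G_k}$ therefore span a space of dimension $J$. Since $19\lambda<1/20$, its unit vectors satisfy (i) and (ii). By (ii), they also satisfy $\int_{|x|>\sqrt L}(1+x^2)\chi^2q=o(1)$, which gives the second part of (iii).

Divide $[-\sqrt L,\sqrt L]$ into $\lfloor J/2\rfloor$ equal cells. Their length is at most $C/\Omega_n$, and $q$ varies by a factor at most $2$ on each. The functions in the span that vanish at the left endpoints of all cells form a subspace of dimension at least $J/2$. For a unit vector of this subspace, the Cauchy--Schwarz inequality on each cell gives
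$$
\frac12\le\int_{|x|\le\sqrt L}\chi^2q\le C\Omega_n^{-2}\int\chi'^2q .
$$
Any orthonormal basis of the subspace has the required properties. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:prior}.}
Suppose that the assertion fails for some $c_0\in(0,1]$ and infinitely many $n$, and consider only these $n$. We show that $c_0$ is bounded below by a constant depending only on $\kappa$ and $\sigma$.

Put $d=\h f-s$ and $\rho=n^{-3/8}$, so that $\gamma/\sqrt n\le\rho$. Let $\cal E$ be the event that $\h B+\Lambda$ is nonsingular and $\|d\|^2<c_0\Delta_n$. Then $\PP_G({\cal E})\ge0.9-o(1)$ uniformly on $\G$, and $\|d\|\le\rho$ on $\cal E$.

\smallskip
{\it Step 1: every $s_G$ has an approximation with a small penalty.}
Fix $G\in\G$. Take $v=\h f$ in (\ref{normal}) and use $\h f^2\ge2s\h f-s^2$. On $\cal E$, this gives
$$
\Lambda(\h f)\le P_n(s^2-2s\h f-\h f')=-\langle s,d\rangle+(P_n-P)s^2-(P_n-P)(2s\h f+\h f').
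$$
By (\ref{stein}) and (\ref{sup}), on a subset of $\cal E$ of positive probability the right side is at most $C\rho(1+\|\h f\|_\Lambda)$. Since $\|\h f\|_\Lambda\le2+\Lambda(\h f)^{1/2}$ on $\cal E$, we get $\Lambda(\h f)\le C\rho$ on this subset. Selecting one sample in it, we obtain a nonrandom $v_G\in V$ with
\begin{equation}\label{approx}
\|v_G-s_G\|_G^2+\Lambda(v_G)\le C\rho .
\end{equation}

From now on the prior is the point mass $G_0$ at zero, so that $p=q$ and $s(x)=-x$. Let $\chi$ be one of the functions in Lemma~\ref{lem:width}, and let $u$ minimize $\|u-\chi\|^2+\Lambda(u)$ over $V$. Then
\begin{equation}\label{test}
\Lambda(u,v)=\langle\chi-u,v\rangle\quad(v\in V),\qquad \|u\|_\Lambda\le1 .
\end{equation}
We have $t_{G_k}=s_{G_k}-s_{G_0}$ and $q\le2p_{G_k}$. Comparing $u$ with $\sum_ka_k(v_{G_k}-v_{G_0})$ and using (\ref{approx}), we find
\begin{equation}\label{close}
\|u-\chi\|\le Cn^{1/20}\rho^{1/2}.
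\end{equation}
Equations (\ref{normal}) with $v=u$ and (\ref{test}) with $v=\h f$ give, on $\cal E$,
\begin{equation}\label{identity}
\langle d,\chi\rangle=-\langle\chi-u,s\rangle-P_n(Su)-(P_n-P)(du).
\end{equation}
The first term on the right is nonrandom.

\smallskip
{\it Step 2: the last term in (\ref{identity}) is negligible.}
Take an independent second sample and mark its quantities by a star. All bounds in this step are on ${\cal E}\cap{\cal E}^*$. Put $v=\h f-\h f^*=d-d^*$. Subtracting the two versions of (\ref{normal}) gives
$$
\Lambda(v)+P_nd^2+P_n^*d^{*2}=P_n(dd^*)+P_n^*(dd^*)-(P_n-P_n^*)Sv ,
$$
and hence
$$
\Lambda(v)+\tfrac12P_nd^2\le\tfrac12P_nd^{*2}+\tfrac12P_n^*d^2+|(P_n-P_n^*)Sv| .
$$
By independence of the samples, the first two terms on the right are $O_P(\rho^2)$. By (\ref{stein}) and (\ref{sup}), the last is $O_P(\rho)\|v\|_\Lambda$. Since $\|v\|\le2\rho$, it follows that
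$$
\|v\|_\Lambda=O_P(\rho),\qquad P_nd^2=O_P(\rho^2).
$$

Write $du=d(u-\chi)+v\chi+d^*\chi$. Apply the Cauchy--Schwarz inequality and (\ref{close}) to the first summand, and (\ref{sup}) to the second. For the third, use Chebyshev's inequality conditionally on the second sample. The result is
\begin{equation}\label{remainder}
(P_n-P)(du)=O_P\big(n^{1/20}(\rho^{3/2}+\rho^2+\rho n^{-1/2})\big)=o_P(n^{-1/2}),
\end{equation}
because $1/20-9/16<-1/2$.

\smallskip
{\it Step 3: the middle term in (\ref{identity}) is not concentrated.}
Let $\psi=\chi'/\|\chi'\|$. Integration by parts, Lemma~\ref{lem:width} and (\ref{close}) give
$$
\langle Su,\psi\rangle=\langle S\chi,\psi\rangle+\langle\chi-u,\psi'\rangle\ge\|\chi'\|-\sqrt{L+1}-o(1)\ge c\,\Omega_n .
$$
Moreover, $P(Su)=0$ and $\|Su\|\le4\gamma\le4n^{1/8}$. Put $\xi=Su(X_1)-Su(X_2)$ and $z=4c_1\Omega_n\sqrt n$, where $c_1>0$ is a constant. Splitting according to whether $|\xi|\le z$, we obtain
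$$
2c\,\Omega_n\le\EE\,\xi\,(\psi(X_1)-\psi(X_2))\le\big(2\EE\min(\xi^2,z^2)\big)^{1/2}+\frac{2n^{1/20}\EE\xi^2}z .
$$
The last term tends to zero. Hence $\EE\min(\xi^2,z^2)\ge c\,\Omega_n^2$, with $c$ independent of $c_1$.

We now use the inequality of Esseen (1968); see also Petrov (1975, Chapter III). For i.i.d.\ variables $Y_i$ and any $z>0$, it states that
$$
\sup_x\PP\Big(x\le\sum_{i=1}^nY_i\le x+z\Big)\le\frac{Cz}{\big(n\EE\min((Y_1-Y_2)^2,z^2)\big)^{1/2}}
$$
with an absolute constant $C$. With $Y_i=Su(X_i)$ and a small $c_1=c_1(\kappa,\sigma)$, it yields
\begin{equation}\label{anti}
\sup_x\PP\big(|P_n(Su)-x|\le2c_1\Omega_n/\sqrt n\big)\le1/10 .
\end{equation}

\smallskip
{\it Step 4: summation over $\chi$.}
The event ${\cal E}\cap{\cal E}^*$ has probability at least $0.8-o(1)$. By (\ref{identity})--(\ref{anti}), for each $\chi$,
$$
\PP\big({\cal E}\cap\{|\langle d,\chi\rangle|\ge c_1\Omega_n/\sqrt n\}\big)\ge1/2 .
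$$
Bessel's inequality now gives
$$
c_0\Delta_n\ge\EE\big(\|d\|^2{\bf 1}_{\cal E}\big)\ge c\sqrt L\,\Omega_n\cdot\frac{c_1^2\Omega_n^2}{2n}=c_2\Delta_n ,
$$
where $c_2$ depends only on $\kappa$ and $\sigma$. The theorem thus holds for every $c_0<\min(1,c_2)$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:point}.}
Let $D=\sigma/2$, and for complex $\alpha,z$ put
$$
U(x)=\tanh\frac{D(x-y)}2,\qquad w(x)=q(x)\cosh^2\frac{D(x-y)}2,\qquad Q=U^2+\alpha U+z .
$$
Then
$$
2wQ=q(x)\big[(z+1)\cosh D(x-y)+\alpha\sinh D(x-y)+z-1\big].
$$
For real $\alpha,z$ with $|\alpha|\le1$ and $|z-4|\le1$, this is a positive multiple of $p_G$ for some $G\in{\cal G}_*$. Let $G_*$ correspond to $(\alpha,z)=(0,4)$, so that $p_{G_*}\asymp w$. We may assume $\K\le L^{2/3}$.

Extend $\Lambda$ bilinearly to the complexification of $V$, and consider the system
\begin{equation}\label{complex}
\int fv\,wQ+\Big(\int wQ\Big)\Lambda(f,v)=\int v\,(wQ)',\qquad v\in V.
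\end{equation}
For the real parameters above it is (\ref{pop}). Wherever it is nonsingular and $z\ne0$, the bias
$$
E(\alpha,z)=f(y)-\frac{(wQ)'(y)}{(wQ)(y)}=f(y)+y-\frac{D\alpha}{2z}
$$
is holomorphic.

\smallskip
{\it Step 1: a complex neighborhood of $G_*$.}
On the polydisc $|\alpha|\le1$, $|z-4|\le1$, we have $\re Q\ge2$. Taking $v=\bar f$ shows that (\ref{complex}) is nonsingular and that $\int|f|^2w+\Lambda(f,\bar f)\le C$. Hence $|E|\le C(1+\sqrt\K)\le CL$ on the polydisc, while $|E|\le n^{-1/5}$ at its real points. Apply the two-constants theorem on half-discs, first in $\alpha$ and then in $z$. This gives
\begin{equation}\label{small}
|E(\alpha,z)|\le n^{-c}\qquad\mbox{for }|\alpha|\le1/2,\ |z-4|\le1/2 .
\end{equation}

\smallskip
{\it Step 2: a bound on a larger set.}
Put $b=L^{-1/3}$ and $\tau=L^{-2/3}$. For $\zeta$ in the disc ${\cal D}=\{|\zeta-2-1/L|\le2\}$, take
$$
\alpha=2ib,\qquad z=\zeta(\zeta+2b),\qquad \xi=\xi_1+i\xi_2=\zeta+b,\qquad R=L|\zeta|\ge1 .
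$$
Then $Q=(U+ib)^2+\xi^2$, and completing the square gives
$$
\re\frac Q\xi=\xi_1-\frac{b^2}{\xi_1}+\frac{\xi_1}{|\xi|^2}\Big(U+\frac{b\xi_2}{\xi_1}\Big)^2 .
$$
Here $\xi_1\ge b+1/L$, $|\xi|\le2bR$ and $|b\xi_2/\xi_1|\le R\tau$. Since $b/L=\tau^2$,
\begin{equation}\label{coercive}
\re\frac{bQ}\xi\ge\tau^2+\frac{U^2/2-R^2\tau^2}{4R^2}\ge\frac{\tau^2+U^2}{8R^2}.
\end{equation}
In particular, $\re\big((b/\xi)\int wQ\big)\ge c/R^2$. Multiply (\ref{complex}) by $b/\xi$, whose modulus is at most one, and take $v=\bar f$. By (\ref{coercive}), the system is nonsingular, and
$$
N^2:=\int|f|^2(\tau^2+U^2)w+\Lambda(f,\bar f)\le CR^2N\Big(\int\frac{|(wQ)'|^2}{(\tau^2+U^2)w}\Big)^{1/2}.
$$
As $|z|\le3R^2b$, we have $|(wQ)'|\le CR^2(1+|x|)(|U|+b)w$. The last integral is therefore at most $CR^4(1+b^2/\tau)=2CR^4$. Thus $N\le CR^4$, and the definition of $\K$ gives
\begin{equation}\label{value}
|f(y)|\le C\sqrt\K\,N/\tau\le CR^4L^{2/3}\sqrt\K .
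\end{equation}

\smallskip
{\it Step 3: continuation towards the pole.}
Let
$$
F(\zeta)=\frac{E(2ib,\zeta(\zeta+2b))}{L(L\zeta)^4}.
$$
By (\ref{value}), $\K\le L^{2/3}$ and $|\alpha/z|\le L$, we have $|F|\le C$ on $\cal D$. By (\ref{small}), $|F|\le e^{-cL}$ on the concentric disc of radius $1/10$. For fixed $R>1$, the point $\zeta=R/L$ lies at distance $2-(R-1)/L$ from the center. Hadamard's three-circles theorem gives $|F(R/L)|\le Ce^{-c(R-1)}$, with constants independent of $R$.

Fix $R$ so large that this implies $|E|\le DL/(6R)$ at $\zeta=R/L$. At this point $D\alpha/(2z)$ is purely imaginary, with modulus at least $DL/(3R)$. Hence $|f(y)|\ge DL/(6R)$. Comparison with (\ref{value}) yields $\sqrt\K\ge cL^{1/3}$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:post}.}
Fix $G\in{\cal G}_*\subset\G$, and put $f=f_G$ and $v=\h f-f$. By (\ref{pop}), $\|f\|_\Lambda\le\|s\|\le1$. Assumption A2 gives
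\begin{equation}\label{gram}
\EE\sum_{j,k}[(P_n-P)(e_je_k)]^2\le n^{-1}P\Gamma^2\le n^{-1/2}.
\end{equation}
Hence, with probability tending to one, $\h B+\Lambda$ is nonsingular and
$$
\tfrac12\|v\|_\Lambda^2\le P_nv^2+\Lambda(v)=-(P_n-P)(fv+v').
$$
Since $\sum_j\|fe_j+e_j'\|^2\le4n^{1/4}$, inequality (\ref{sup}) and A2 give
\begin{equation}\label{vbound}
\|v\|_\Lambda=O_P(n^{-3/8}),\qquad v(y)=O_P(n^{-1/4}).
\end{equation}

Suppose that the assertion fails on ${\cal G}_*$ for some $c_0\in(0,1]$ and infinitely many $n$. For these $n$, (\ref{vbound}) shows that the nonrandom quantities $|f_G(y)-s_G(y)|$ are $O(n^{-1/4})$ uniformly on ${\cal G}_*$. By Lemma~\ref{lem:point}, $\K\ge cL^{2/3}$.

Now let the prior be $G_*$. Define $K\in V$ by $\langle K,u\rangle+\Lambda(K,u)=u(y)$ for $u\in V$. Then $K(y)=\|K\|_\Lambda^2=\K$. Put $\eta=K'+fK$. By (\ref{pop}), (\ref{normal}), (\ref{gram}) and (\ref{vbound}), with probability tending to one,
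\begin{equation}\label{linear}
v(y)=-(P_n-P)\eta-(P_n-P)(vK)=-(P_n-P)\eta+O_P\big(n^{-5/8}\sqrt\K\big).
\end{equation}

On $[y,y+1]$ the density $p$ is bounded below, so $|\int_y^xf|\le C$ there. Let $g(x)=K(x)\exp(\int_y^xf)$, so that $g'(x)=\eta(x)\exp(\int_y^xf)$. Then
$$
\K^2=g(y)^2\le\int_y^{y+1}(g^2+2|gg'|)\le C\K+C\sqrt\K\,\|\eta\| .
$$
Since $\K\to\infty$ and $|P\eta|=|\Lambda(f,K)|\le\sqrt\K$, it follows that
$$
\Sigma^2:={\rm Var}\,\eta(X_1)\ge c\K^3\ge cL^2 .
$$
By A2, $\|\eta\|_\infty\le2n^{1/4}\sqrt\K=o(\Sigma\sqrt n)$. Lindeberg's theorem and (\ref{linear}) show that $\sqrt n\,v(y)/\Sigma$ converges in law to the standard normal distribution. The error $\h t(y)-t_{G_*}(y)$ differs from $v(y)$ by a nonrandom quantity. Therefore
$$
\PP_{G_*}\big((\h t(y)-t_{G_*}(y))^2<c_0L^2/n\big)\le C\sqrt{c_0}+o(1).
$$
For small $c_0=c_0(y,\sigma)$, the right side is below $9/10$, a contradiction. \hfill$\Box$

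\end{document}
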